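# Adaptive Stochastic Gauss-Newton for Globally Fitting Nonnegative Layered Models with Elliptic Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much data is needed to fit a nonnegative sum of shifted kernels by least squares, the nonconvex problem that arises in atmospheric turbulence profiling. The dimension $D$ is fixed, the kernel is elliptic of order $\alpha>D/2$ with a positive Fourier transform (for example, a Matérn kernel), and the data is an arbitrary square-integrable function that can be read at any point. We show that one small minibatch, drawn on a mesh adapted to the current iterate, approximates the objective at all nonnegative profiles at once. The resulting stochastic Gauss-Newton method reads $O_\epsilon(k\log^2(1/\delta))$ values. Its expected residual is at most $1+\epsilon$ times the globally best $k$-layer residual plus $\delta$ times the norm of the data. No separation between layers is needed. With convex subproblems, the output has $O_\epsilon(k\log(1/\delta))$ layers. For the slope covariance of Kolmogorov turbulence, any sampling fixed in advance, including uniform sampling, needs $\Omega(\delta^{-3})$ values already for one layer. For $\alpha<2$, which covers this application, we determine up to constant factors the batch size needed at every residual level and every profile supported away from the boundary.**

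***Index Terms*—Nonlinear least squares, Stochastic Levenberg-Marquardt, Batch size, Adaptive sampling, Global convergence, Adaptive optics**

## I. Introduction

Subsampling is the usual way to make a large least-squares fit fast. Hong et al. [1] combined it with the Levenberg-Marquardt (LM) method. Their Stochastic LM (SLM) identifies a ten-layer atmosphere from about $4\times10^8$ covariance entries, using 0.1% of them per iteration. Their analysis concerns stationary points. They leave open how the batch size governs performance, and they examine the risk of local minima only experimentally.

In this paper, we determine how much data a globally near-optimal fit requires for a continuum version of their model. The model is a sum of shifted copies of a kernel, called layers, with nonnegative strengths.

The difficulty is that two profiles can differ mainly inside a tiny region, which a minibatch will miss. Nonnegativity restricts where this can happen. If $\mu$ is the current profile and $\nu$ is any other, the negative part of $\nu-\mu$ is bounded by $\mu$. Cancellation at fine scales is therefore confined to places where $\mu$ has mass, and the algorithm knows these places. We make this quantitative and use it to design the minibatch.

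For elliptic kernels of order $\alpha>D/2$ in fixed dimension $D$ (Assumptions 1 and 2), our contributions are the following.

- We prove that one minibatch adapted to the current iterate approximates the objective over all nonnegative profiles, however distant (Theorem 1).
- We obtain a method whose expected residual decreases linearly to a near-optimal level from any starting profile, for arbitrary data (Theorem 2). Competing with the best $k$-layer fit takes a number of reads that is linear in $k$ and polylogarithmic in the additive accuracy.
- For $\alpha<2$ and profiles supported away from the boundary, we identify the critical batch size up to constants (Theorem 3).
- We show that both adaptivity and nonnegativity are necessary for such a bound (Theorem 4).

Section II formulates the problem and reviews earlier work. Section III gives the algorithm and its analysis, and Section IV the lower bounds. Section V specializes the results to turbulence profiling, and Section VI concludes.

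## II. Problem Statement and Related Work

### Problem Statement

Let $\Omega=[0,1)^D$ and $U=[1/4,3/4]^D$. A *profile* is a finite nonnegative measure on $U$, and its atoms are *layers*. We write $\mathcal M$ for the set of all profiles and $\mathcal M_k$ for those consisting of at most $k$ layers. Given a kernel $K:\mathbb R^D\to\mathbb R^p$, let $A\mu$ be the restriction of $K*\mu$ to $\Omega$. We consider

$$\min_{\mu\in\mathcal M_k} f(\mu):=\frac12\|A\mu-y\|^2,\qquad A\Big(\sum_{l=1}^k c_l\delta_{u_l}\Big)(t)=\sum_{l=1}^k c_lK(t-u_l),\tag{1}$$

where $\|\cdot\|$ is the norm of $L^2(\Omega;\mathbb R^p)$. This is a nonconvex problem in $(c_l,u_l)$. The data $y$ is an arbitrary square-integrable Borel function, and a *read* returns $y(t)$ at a chosen point $t$. We set

$$R(\mu)=\|A\mu-y\|,\qquad R_k^\star=\inf_{\mathcal M_k}R,\qquad R^\star=\inf_{\mathcal M}R .$$

The norm of the Sobolev space $H^s(\mathbb R^D)$ is $\|\cdot\|_s$. Positive constants $c,C$ depend only on $K$ and $D$ unless indicated, and may change from line to line.

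### A. State of the Art on Subsampled Least Squares

Stochastic Gauss-Newton and LM methods come with bounds for reaching stationary points [1, 3, 4]. Gruhlke, Nouy and Trunschke [5] resample according to the linearization at the current iterate. We share that idea, but our minibatch controls the whole model class and not only a tangent space.

Global guarantees for nonlinear classes are available with a sampling density fixed in advance [6, 7]. Theorem 4 shows that no such density can give our bounds for (1). Results without separation are known for Fourier samples [8, 9] and for nonnegative deconvolution with Chebyshev systems [10, 11]. They do not cover point samples of the kernels considered here. Recent landscape results for spike deconvolution describe a basin around the solution [12].

### B. Nonnegativity and Adaptive Sampling

Adaptivity is known to help on convex nonsymmetric classes [13]. The closest precedent we know for a bound that holds profile by profile is the work of Simchowitz et al. [14] on univariate convex regression in the supremum norm.

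Our partitions, and the counting argument of Lemma 2(c), go back to Birman and Solomyak [15]. The mesh error (2) resembles the dyadic energy in Wolff's inequality [16]. Lemma 2(a) is quadtree balancing [17]. Lemmas 1 and 5 are standard in kind (see [18] for estimates like the latter), and we prove them for completeness.

## III. Stochastic Gauss-Newton with Adaptive Minibatches

Let $\alpha>D/2$ be the order of the kernel, defined in Assumption 1, and let $\beta=2\alpha-D$. We set $\gamma=\min\{1,\beta/2\}$ if $\beta\ne2$, and $\gamma=1/2$ if $\beta=2$.

A *partition* $\mathcal T$ is a finite partition of $\Omega$ into half-open dyadic cubes $Q$, of sides $\ell_Q$. It is *graded* if the sides of any two cubes with touching closures differ by a factor of at most two. We define

$$\mathcal E(\mathcal T,\mu)=\Big(\sum_{Q\in\mathcal T}\mu(Q)^2\ell_Q^{\beta}\Big)^{1/2},\qquad \mathcal E_M(\mu)=\min_{|\mathcal T|\le M}\mathcal E(\mathcal T,\mu).\tag{2}$$

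Refining $\mathcal T$ does not increase $\mathcal E(\mathcal T,\mu)$.

**Algorithm 1** Stochastic Gauss-Newton with adaptive minibatches

**Initialization:** choose a feasible profile $\mu^0$ and integers $M\ge1$, $J\ge2$, $q\ge1$.

**for** $i=0,1,2,\dots$ **do**

1. Find a partition with at most $3^DM$ cubes that minimizes $\mathcal E(\cdot,\mu^i)$. Let $\mathcal T^i$ be its graded refinement from Lemma 2(a).
2. Divide each cube of $\mathcal T^i$ into $2^{JD}$ equal dyadic *cells*. Let $P$ be the operator that averages over each cell.
3. Read $y$ at $q$ independent uniform points in each cell. Let $\tilde r$ equal, on each cell, the sample mean of $r=y-A\mu^i$.
4. Let $\mu^{i+1}$ minimize, over the feasible set,
$$\tilde f(\nu)=\tfrac12\|PA(\nu-\mu^i)-\tilde r\|^2.\tag{3}$$

**end for**

We consider three feasible sets in Step 4:

- **(A)** all of $\mathcal M$, which makes (3) convex;
- **(B)** for $\alpha<2$, the profiles supported on the cell vertices lying in $U$, which makes (3) a finite nonnegative linear least-squares problem;
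- **(C)** $\mathcal M_k$, which makes (3) a small nonconvex problem, to be solved globally.

In variants (A) and (B), $\mu^0$ may be any profile.

**Remark 1.** The residual is affine in the profile, so (3) is a binned Gauss-Newton model without damping. Only the data are sampled, and cell averages of the known kernel are taken exactly. For finitely supported $\mu^i$, Step 1 is a knapsack-type dynamic program over the cubes of depth at most $3^DM$ that contain an atom.

We use two assumptions on the Fourier transform $\hat K$, which are in force throughout.

**Assumption 1.** *(Order) $\hat K$ is locally integrable and is smooth for $|\xi|\ge1$. For some $\alpha>D/2$ and every multi-index $a$, it satisfies $|\partial^a\hat K(\xi)|\le C_a|\xi|^{-\alpha-|a|}$ for $|\xi|\ge1$.*

**Assumption 2.** *(Ellipticity) For some $v\in\mathbb R^p$, we have $v\cdot\hat K>0$ almost everywhere, and $v\cdot\hat K(\xi)\ge c|\xi|^{-\alpha}$ for $|\xi|\ge1$.*

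Examples are the Matérn kernels, with $\hat K=(\kappa^2+|\xi|^2)^{-\alpha/2}$ and $\kappa>0$, and the Riesz kernels $|t|^{\alpha-D}$ with $D/2<\alpha<D$. The latter include the Newtonian potential in three dimensions.

**Lemma 1.** *(Kernel)*

*(a) On $[-1,1]^D$ we have $K=\sum_{j\ge0}K_j$ in $L^2$, where $K_j$ is smooth, is supported in $|t|_\infty\le2^{1-j}$, and satisfies $|\partial^aK_j|\le C_a2^{j(D-\alpha+|a|)}$. In particular, for every $L$,*

$$\|\partial^aK_j\|_{L^2}\le C_a2^{j(|a|-\beta/2)},\qquad|\hat K_j(\xi)|\le C_L2^{-j\alpha}(1+2^{-j}|\xi|)^{-L}.\tag{4}$$

*(b) Every finite signed measure $\sigma$ on $U$ satisfies $c\|\sigma\|_{-\alpha}\le\|A\sigma\|\le C\|\sigma\|_{-\alpha}$.*

*Proof.* See Appendix A. □

**Lemma 2.** *(Partitions)*

*(a) Every partition $\mathcal T$ has a graded refinement with at most $3^D|\mathcal T|$ cubes.*

*(b) If $\mu\in\mathcal M_k$, $L\in\mathbb N$ and $M\ge1+2^DkL$, then $\mathcal E_M(\mu)\le2^{-L\beta/2}\mu(U)$.*

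*(c) Every profile satisfies $\mathcal E_M(\mu)\le CM^{-\alpha/D}\mu(U)$.*

*Proof.* See Appendix B. □

Let $Q^*$ be the open cube concentric with $Q$ and of twice its side. In a graded partition, $Q^*\cap\Omega$ is covered by the cubes touching $Q$. There are at most $4^D$ of these, and their sides are comparable. Hence the sets $Q^*$ have bounded overlap, and

$$\sum_{Q\in\mathcal T}\mu(Q^*)^2\ell_Q^\beta\le C\,\mathcal E(\mathcal T,\mu)^2.\tag{5}$$

The next lemma is where nonnegativity enters.

**Lemma 3.** *(Transfer of mesh error) For every graded $\mathcal T$ and all profiles $\mu,\nu$,*

$$\mathcal E(\mathcal T,\nu)\le C\big(\mathcal E(\mathcal T,\mu)+\|A(\nu-\mu)\|\big).$$

*In particular, $\nu(U)\le C\|A\nu\|$.*

*Proof.* By translating and scaling one smooth function, choose $\chi_Q$ with $\mathbf 1_Q\le\chi_Q\le\mathbf 1_{Q^*}$. For every integer $s\ge0$, bounded overlap gives

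$$\Big\|\sum_Qa_Q\chi_Q\Big\|_s^2\le C_s\sum_Q|a_Q|^2\ell_Q^{D-2s}.$$

By interpolation this also holds for $s=\alpha$.

Take $a_Q=\nu(Q)\ell_Q^\beta$ and $\phi=\sum_Q a_Q\chi_Q$, so that $\|\phi\|_\alpha\le C\mathcal E(\mathcal T,\nu)$. Since $\nu\ge0$,

$$\mathcal E(\mathcal T,\nu)^2\le\int\phi\,d\nu\le\sum_Qa_Q\,\mu(Q^*)+\|\phi\|_\alpha\|\nu-\mu\|_{-\alpha}.$$

By Cauchy-Schwarz and (5), the sum is at most $C\mathcal E(\mathcal T,\nu)\mathcal E(\mathcal T,\mu)$. Lemma 1(b) gives the first claim. The second is the case $\mathcal T=\{\Omega\}$, $\mu=0$. □

**Lemma 4.** *(Binning) Let $\mathcal T$ be graded and let $P$ be as in Step 2. There is a constant $C_0\ge4$ such that, for all profiles $\mu,\nu$,*

$$\|(I-P)A(\nu-\mu)\|\le C_02^{-\gamma J}\big(\|A(\nu-\mu)\|+\mathcal E(\mathcal T,\mu)\big).$$

*Proof.* Let $\sigma=\nu-\mu$, and fix $Q\in\mathcal T$ of side $2^{-n}$. We split $A\sigma=\sum_jK_j*\sigma$ on $Q$ into fine and coarse scales.

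For $j\ge n+3$, the function $K_j(\cdot-u)$ vanishes on $Q$ unless $u\in Q^*$. The Poincaré inequality on the cells and (4) give

$$\|(I-P)K_j(\cdot-u)\|_{L^2(Q)}\le C2^{-j\beta/2}\min\{1,2^{j-n-J}\}.$$

After summing over $j$ and integrating in $u$, these scales contribute at most $C2^{-\gamma J}\ell_Q^{\beta/2}(\nu+\mu)(Q^*)$.

By the Poincaré and Cauchy-Schwarz inequalities, the scales $j\le n+2$ contribute at most

$$C2^{-n-J}\sum_{j\le n+2}\|\nabla K_j*\sigma\|_{L^2(Q)}\le C2^{-J}\Big(\sum_{j\ge0}4^{-j}\|\nabla K_j*\sigma\|_{L^2(Q)}^2\Big)^{1/2}.$$

From (4) with $L>\alpha+1$, we have $\sum_j4^{-j}|\xi|^2|\hat K_j(\xi)|^2\le C(1+|\xi|)^{-2\alpha}$. We square the two contributions, sum over $Q$, and use Plancherel's theorem and (5). This yields

$$\|(I-P)A\sigma\|\le C2^{-\gamma J}\big(\mathcal E(\mathcal T,\nu)+\mathcal E(\mathcal T,\mu)+\|\sigma\|_{-\alpha}\big).$$

Lemmas 3 and 1(b) complete the proof. □

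**Lemma 5.** *(Vanishing moments) Let $\alpha<2$. For finitely many distinct dyadic cubes $Q\subset\Omega$, let $\sigma_Q$ be a signed measure on $U$ of total variation at most $m_Q$. Suppose that $\sigma_Q$ is supported within distance $C\ell_Q$ of $Q$ and annihilates affine functions. Then*

$$\Big\|A\sum_Q\sigma_Q\Big\|^2\le C\sum_Qm_Q^2\ell_Q^\beta .$$

*Proof.* See Appendix C. □

For $\theta\in(0,1/2]$ we now choose

$$J=\lceil\gamma^{-1}\log_2(C_0/\theta)\rceil,\qquad q=\lceil\theta^{-2}\rceil.\tag{6}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Perform Steps 2 and 3 at a profile $\mu$, with a graded partition $\mathcal T$ and the parameters (6). This takes at most $C\theta^{-2-D/\gamma}|\mathcal T|$ reads. There are a number $b\ge0$ and a random variable $Z\ge0$ with $\mathbb EZ^2\le\theta^2R(\mu)^2$ such that, simultaneously for all profiles $\nu$,*

$$\Big|\sqrt{2\tilde f(\nu)+b}-R(\nu)\Big|\le\theta\big(R(\nu)+R(\mu)+\mathcal E(\mathcal T,\mu)\big)+Z.\tag{7}$$

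*Proof.* The number of reads is $q2^{JD}|\mathcal T|$. Let $r=y-A\mu$, $b=\|(I-P)r\|^2$ and $Z=\|\tilde r-Pr\|$. Summing the variances of the sample means, weighted by the cell volumes, gives $\mathbb EZ^2\le\|r\|^2/q$.

Let $h=A(\nu-\mu)$ and $V=Ph-\tilde r-(I-P)r$. Then $\|V\|^2=2\tilde f(\nu)+b$ by orthogonality, $\|h-r\|=R(\nu)$, and

$$V-(h-r)=-(I-P)h-(\tilde r-Pr).$$

We conclude with Lemma 4 and $\|h\|\le R(\nu)+R(\mu)$. □

By (7) and Lemma 3, sublevel sets of $\tilde f$ have bounded mass. The function $\tilde f$ is weak-* continuous and the feasible sets are weak-* closed, so Step 4 has a solution. In variant (A), Carathéodory's theorem provides one whose number of layers is at most $p$ times the number of cells, and we use such a solution.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1/2]$, and use (6) with $\theta=c\epsilon$ for a sufficiently small constant $c$. Each iteration of Algorithm 1 takes at most $C\epsilon^{-2-D/\gamma}M$ reads. For all data $y$, all starting profiles and all $i\ge0$,*

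$$\mathbb E\,R(\mu^i)\le\inf_{\mu^*}\Big\{(1+\epsilon)R(\mu^*)+\epsilon\,\mathcal E_M(\mu^*)\Big\}+\epsilon^iR(\mu^0).$$

*The infimum is over $\mathcal M$ in variant (A) and, for $\alpha<2$, in variant (B). It is over $\mathcal M_k$ in variant (C).*

*Proof.* The count of reads follows from $|\mathcal T^i|\le9^DM$. Fix $\mu^*$ and let

$$B=R(\mu^*)+R(\mu^i)+\mathcal E(\mathcal T^i,\mu^i).$$

We first find a feasible $\bar\mu$ with $R(\bar\mu)\le R(\mu^*)+C\theta B$. In variants (A) and (C), take $\bar\mu=\mu^*$. In variant (B), distribute the mass of $\mu^*$ in each cell to its vertices with the multilinear interpolation weights. These weights are nonnegative and reproduce affine functions. They charge only vertices in $U$, because the cells have side at most $1/4$. Lemmas 5 and 3 then give

$$\|A(\bar\mu-\mu^*)\|\le C2^{-J\beta/2}\mathcal E(\mathcal T^i,\mu^*)\le C\theta B.$$

Since $\tilde f(\mu^{i+1})\le\tilde f(\bar\mu)$, two applications of (7) yield

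$$(1-\theta)R(\mu^{i+1})\le(1+\theta)R(\bar\mu)+2\theta B+2Z.$$

Taking the conditional expectation, we obtain

$$\mathbb E\big[R(\mu^{i+1})\,|\,\mu^i\big]\le R(\mu^*)+C\theta\big(R(\mu^*)+R(\mu^i)+\mathcal E(\mathcal T^i,\mu^i)\big).\tag{8}$$

It remains to bound the mesh error. Let $\mathcal T^*$ be the graded refinement of a partition attaining $\mathcal E_M(\mu^*)$. It has at most $3^DM$ cubes, so it competes in Step 1. By Lemma 3,

$$\mathcal E(\mathcal T^i,\mu^i)\le\mathcal E(\mathcal T^*,\mu^i)\le C\big(\mathcal E_M(\mu^*)+R(\mu^*)+R(\mu^i)\big).$$

Hence, with $\lambda=C\theta$,

$$\mathbb E\,R(\mu^{i+1})\le(1+\lambda)R(\mu^*)+\lambda\,\mathcal E_M(\mu^*)+\lambda\,\mathbb E\,R(\mu^i).\tag{9}$$

We choose $c$ so that $\lambda\le\min\{\epsilon/3,\,2^{-1-\alpha/D}\}$. Then $(1+\lambda)/(1-\lambda)\le1+\epsilon$ and $\lambda/(1-\lambda)\le\epsilon$. Iterating (9) proves the claim. □

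**Corollary 1.** *Under the hypotheses of Theorem 2, let $\delta\in(0,1)$, $\mu^0=0$ and $M=\lceil Ck\log(2/\delta)\rceil$. After $\lceil\log_2(2/\delta)\rceil$ iterations, and at most $C\epsilon^{-2-D/\gamma}\,k\log^2(2/\delta)$ reads in total, the output $\hat\mu$ satisfies*

$$\mathbb E\,R(\hat\mu)\le(1+\epsilon)R_k^\star+\delta\|y\|.$$

*It has at most $C\epsilon^{-D/\gamma}k\log(2/\delta)$ layers in variants (A) and (B), and at most $k$ in variant (C).*

*Proof.* It suffices to consider $\mu^*\in\mathcal M_k$ with $R(\mu^*)\le\|y\|$. Lemma 3 gives $\mu^*(U)\le C\|y\|$, and Lemma 2(b) gives $\mathcal E_M(\mu^*)\le\delta\|y\|$. Now apply Theorem 2. □

**Corollary 2.** *Under the hypotheses of Theorem 2, run variant (A) or (B) from $\mu^0=0$, using $M=2^i$ at iteration $i$. For $\delta\in(0,1)$, a total of $C\epsilon^{-2-D/\gamma}\delta^{-D/\alpha}$ reads gives*

$$\mathbb E\,R(\hat\mu)\le(1+\epsilon)R^\star+\delta\|y\|.$$

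*Proof.* As above, we may assume $\mu^*(U)\le C\|y\|$. Insert Lemma 2(c) into (9). Since $\lambda\le2^{-1-\alpha/D}$, we get $\mathbb E\,R(\mu^i)\le(1+\epsilon)R(\mu^*)+C2^{-i\alpha/D}\|y\|$. The batch sizes are bounded by a geometric series. □

Neither corollary involves a separation, a smallest layer strength or a noise model. By Lemma 1(b), the residual bounds also bound the error of the profile itself in $H^{-\alpha}$.

## IV. Limits on the Batch Size

For a profile $\mu$ and a residual level $\eta>0$, we define

$$N(\mu,\eta)=\min\{M:\ \mathcal E_M(\mu)\le\eta\}.$$

The next theorem shows that this is the critical batch size.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha<2$. Let $\mu$ be a profile supported in $[3/8,5/8]^D$, let $\eta>0$, and let $N=N(\mu,\eta)$.*

*(a) For $\epsilon\in(0,1/2]$, one iteration of variant (B) from $\mu$, with at most $C\epsilon^{-2-D/\gamma}N$ reads, achieves $\mathbb E\,R(\mu^1)\le R^\star+\epsilon\eta$ for every $y$ with $\|y-A\mu\|\le\eta$.*

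*(b) There is a constant $c>0$ such that the following holds when $N\ge1/c$. Consider any randomized adaptive algorithm that knows $\mu$ and $\eta$, makes at most $cN$ reads, and returns a function $\hat y$. For some $y$ with $\|y-A\mu\|=\eta$,*

$$\mathbb E\|\hat y-y\|\ge R^\star+c\eta.$$

*Proof.* See Appendix E. □

For a fixed profile with exactly $k$ layers, $N(\mu,\eta)$ is of order $k\log(1/\eta)$ as $\eta\to0$. Lemma 2(b) gives the upper bound. Conversely, a layer of strength $c_l$ must lie in a cube with $c_l\ell_Q^{\beta/2}\le\eta$, and different layers have distinct ancestor cubes below the scale of their separation.

We call an algorithm *nonadaptive* if the distribution of its read locations does not depend on $y$. Uniform minibatching with a fixed total budget is of this kind, even when every iteration draws a new batch.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $m=\lfloor\beta/2\rfloor+1$, and let $\Lambda\ge1$. Suppose that a randomized algorithm makes at most $n\ge1$ reads and guarantees*

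$$\mathbb E\|\hat y-y\|\le\Lambda R_k^\star+\delta\|y\|\quad\text{for all }y.\tag{10}$$

*(a) If it is nonadaptive and $k\ge\lfloor m/2\rfloor+1$, then $n\ge c_\Lambda\delta^{-2D/\beta}$, where $c_\Lambda>0$ depends also on $\Lambda$.*

*(b) If $R_k^\star$ is instead defined with strengths of either sign and $k\ge m+1$, then $\delta\ge3/8$. This holds for every $n$, and for adaptive algorithms too.*

*Proof.* See Appendix F. □

## V. Astronomy Application

### A. Atmospheric Turbulence

The Learn and Apply method [2] fits a layered model to the covariance of wavefront slopes. Consider one pair of sensors under the frozen-flow hypothesis. Layer $l$ contributes its strength $c_l\ge0$ times the slope covariance, shifted by

$$u_l=h_l\vartheta+\Delta t\,v_l .$$

Here $h_l$ is its altitude, $v_l$ its wind velocity, $\vartheta$ the angular offset between the guide stars, and $\Delta t$ the time lag. For point sensors and a common outer scale, the von Kármán model gives

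$$\hat K_{ab}(\xi)\propto\xi_a\xi_b\,(\kappa^2+|\xi|^2)^{-11/6},\qquad a,b\in\{1,2\},$$

where $\kappa=0$ is the Kolmogorov case. Assumption 1 holds with $D=2$ and $\alpha=5/3$, and Assumption 2 holds for the trace. Thus $\beta=4/3$ and $\gamma=2/3$.

### B. Data Requirements in Turbulence Identification

Since $\alpha<2$, all our results apply. Table I collects them.

Table I: Reads for relative accuracy $\epsilon$ and additive accuracy $\delta\|y\|$.

| Sampling | Compared with | Reads |
|---|---|---|
| Any nonadaptive scheme | best single layer | $\Omega(\delta^{-3})$ |
| Algorithm 1 | best $k$ layers | $O(\epsilon^{-5}k\log^2(2/\delta))$ |
| Algorithm 1 | best profile, possibly continuous | $O(\epsilon^{-5}\delta^{-6/5})$ |

Theorem 1 holds for all profiles. It therefore applies to each sensor pair separately, however the parameters are shared between pairs.

The model idealizes the instrument of [1]. It uses a continuum of equally weighted baselines, and it omits sub-aperture averaging and the cone effect. We have not optimized the constants or measured running times.

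## VI. Conclusion

For nonnegative layered models with elliptic kernels, a minibatch adapted to the current iterate determines the objective globally up to a small error. This gives globally near-optimal fits with a polylogarithmic dependence on the additive accuracy, where nonadaptive sampling needs a polynomial one. For $\alpha<2$ and profiles supported away from the boundary, the critical batch size is $N(\mu,\eta)$ up to constants.

We do not prove that SLM in the variables $(c_l,u_l)$ avoids local minima. Our guarantee with at most $k$ layers requires a global solution of the reduced problem (3), and we leave open whether that guarantee can be achieved in polynomial time.

## APPENDIX

### A. Proof for Lemma 1

*Proof.* (a) Use a smooth dyadic partition in frequency to write $K=\sum_{i\ge0}L_i$, where $\hat L_0$ has compact support and, for $i\ge1$, $\hat L_i$ is supported in $2^{i-1}\le|\xi|\le2^{i+1}$. The function $L_0$ has bounded derivatives of all orders. For $i\ge1$ and every $n$, Assumption 1 and integration by parts give

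$$|\partial^aL_i(t)|\le C_{a,n}2^{i(D-\alpha+|a|)}(1+2^i|t|)^{-n}.\tag{11}$$

Let $\chi$ be smooth, equal to 1 on $[-1,1]^D$ and supported in $[-2,2]^D$. With $\chi_j=\chi(2^j\cdot)$, put

$$K_j=\chi_jL_j+(\chi_j-\chi_{j+1})\sum_{i>j}L_i .$$

Then $\sum_jK_j=\chi_0K$. The second term vanishes for $|t|_\infty\le2^{-j-1}$, so (11) with $n$ large gives the derivative bounds. These bounds and the support condition imply (4).

(b) Summing (4) over $j$ gives $|\widehat{\chi_0K}(\xi)|\le C(1+|\xi|)^{-\alpha}$. This proves the upper bound for every $\sigma\in H^{-\alpha}$ supported in $U$.

For the lower bound, let $G=v\cdot K$. By (11), the function $(1-\chi_4)G$ is smooth, and $\chi_4G$ differs from $G-v\cdot L_0$ by a Schwartz function. Hence $|\widehat{\chi_4G}(\xi)|\ge c|\xi|^{-\alpha}$ for large $|\xi|$. Since $(\chi_4G)*\sigma$ is supported in $\Omega$,

$$\|\sigma\|_{-\alpha}\le C\|(\chi_4G)*\sigma\|+C\|\sigma\|_{-\alpha-1}\le C\|A\sigma\|+C\|\sigma\|_{-\alpha-1}.\tag{12}$$

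Suppose that $\|\sigma_n\|_{-\alpha}=1$ and $A\sigma_n\to0$. By Rellich's theorem, a subsequence is Cauchy in $H^{-\alpha-1}$, and by (12) it is Cauchy in $H^{-\alpha}$. Its limit $\sigma$ is nonzero, is supported in $U$, and satisfies $A\sigma=0$.

For any sufficiently fine mollification $\sigma'$ of $\sigma$, the function $G*\sigma'$ vanishes on the support of $\sigma'$. Thus $\int\hat G\,|\hat\sigma'|^2=0$, and Assumption 2 forces $\sigma'=0$. This contradicts $\sigma\ne0$. □

### B. Proof for Lemma 2

*Proof.* A partition is determined by its set $\mathcal I$ of split cubes, which is closed under taking parents. It has $1+(2^D-1)|\mathcal I|$ cubes.

(a) Let $\mathcal I'$ consist of the dyadic cubes in $\Omega$ that equal or touch a cube of $\mathcal I$ of the same size. It is closed under taking parents, and $|\mathcal I'|\le3^D|\mathcal I|$.

Suppose that, in the resulting partition, a cube $F$ of side $\ell$ touches a cube $G$ of side at least $4\ell$. The parent of $F$ equals or touches some $Q\in\mathcal I$ of side $2\ell$. Choose a dyadic cube $G'\subset G$ of side $4\ell$ touching $F$. The sup-distance from $G'$ to the parent of $Q$ is at most $2\ell$, and it is a multiple of $4\ell$. It is therefore zero, so $G'\in\mathcal I'$. Then $G$ is split, a contradiction.

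(b) Split every cube of depth less than $L$ that contains a layer. At most $kL$ cubes are split, and all the mass lies in cubes of side $2^{-L}$.

(c) Assume $\mu(U)=1$. For $\tau\le1$, split exactly the cubes with $\mu(Q)\ell_Q^{\beta/2}>\tau$. At depth $j$ there are at most $\min\{2^{jD},2^{-j\beta/2}/\tau\}$ of them. The partition therefore has at most $C_1\tau^{-D/(D+\beta/2)}$ cubes.

For $M\ge C_1$, choose $\tau$ so that this bound equals $M$. Then $\mathcal E_M(\mu)\le\tau\sqrt M\le CM^{-\alpha/D}$. For $M<C_1$, use the partition $\{\Omega\}$. □

### C. Proof for Lemma 5

*Proof.* Choose a smooth compactly supported $\psi$ with $|\hat\psi|\ge1/2$ on the unit ball, and let $\psi_i=2^{iD}\psi(2^i\cdot)$. By Plancherel's theorem,

$$\|\sigma\|_{-\alpha}^2\le C\sum_{i\ge0}4^{-i\alpha}\|\psi_i*\sigma\|_{L^2}^2 .$$

Let $\sigma^j$ be the sum of the $\sigma_Q$ with $\ell_Q=2^{-j}$, and let $B_j^2=2^{-j\beta}\sum_{\ell_Q=2^{-j}}m_Q^2$.

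If $i\ge j$, the functions $\psi_i*\sigma_Q$ at depth $j$ have norms at most $C2^{iD/2}m_Q$, and their supports have bounded overlap. If $i<j$, Taylor's formula and the vanishing moments bound the norms by $C2^{iD/2}4^{i-j}m_Q$, and the overlap is at most $C2^{(j-i)D}$. Consequently,

$$2^{-i\alpha}\|\psi_i*\sigma^j\|_{L^2}\le CB_j\begin{cases}2^{-(i-j)\beta/2},&i\ge j,\\[2pt]2^{-(j-i)(2-\alpha)},&i<j.\end{cases}$$

Both $\beta/2$ and $2-\alpha$ are positive. Young's inequality for sequences gives $\|\sum_j\sigma^j\|_{-\alpha}^2\le C\sum_jB_j^2$, and Lemma 1(b) concludes. □

### D. Localized Differences of Profiles

**Lemma 6.** *Let $m>\beta/2$ be an integer and let $\Lambda\ge1$. Every dyadic cube $F\subset U$ carries probability measures $\pi_F^+$ and $\pi_F^-$ with the following properties. They have $m+1$ atoms in total and at most $\lfloor m/2\rfloor+1$ atoms each. Their moments of degree less than $m$ agree. With $d_F=\pi_F^+-\pi_F^-$ and $w_F=\mathbf 1_FAd_F$,*

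$$\|w_F\|\ge c_{m,\Lambda}\,\ell_F^{\beta/2},\qquad\|Ad_F-w_F\|\le\frac{\|w_F\|}{8\Lambda}.$$

*Proof.* Constants in this proof may depend on $m$. Let $x$ be the center of $F$, let $\rho\ge2m$, and put $h=\ell_F/(2\rho)$. Let $\pi_F^\pm$ be the positive and negative parts of

$$d_F=2^{1-m}\sum_{i=0}^m(-1)^i\binom mi\delta_{x+ihe_1}.$$

A bump of height 1 and radius $h/2$ at $x$ has $H^\alpha$ norm at most $Ch^{-\beta/2}$. Testing $d_F$ against it and using Lemma 1(b) gives $\|Ad_F\|\ge ch^{\beta/2}$.

The function $K_j*d_F$ vanishes outside $F$ unless $2^j\le4/(\rho h)$. By (4), its norm is at most $Ch^m2^{j(m-\beta/2)}$. Summing over these $j$ gives

$$\|Ad_F-w_F\|\le C\rho^{\beta/2-m}h^{\beta/2}.$$

It remains to take $\rho$ large in terms of $m$ and $\Lambda$. □

### E. Proof for Theorem 3

*Proof.* (a) With $M=N$ we have $\mathcal E(\mathcal T^0,\mu)\le\eta$. Since $R(\mu)\le\eta$, it suffices to consider comparators with $R(\mu^*)\le\eta$. Apply (8) with $\theta$ a small constant multiple of $\epsilon$.

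(b) We construct about $N$ independent ways to perturb $\mu$, and data that reward each of them.

*Step 1: the cubes.* Let $\tau=\eta/\sqrt N$. Call a dyadic cube *heavy* if $\mu(Q)\ell_Q^{\beta/2}>\tau$. The heavy cubes form a finite set closed under taking parents, and we split exactly these. The resulting partition has at least $N$ cubes, since otherwise its mesh error would be below $\eta$, contrary to the definition of $N$.

If $N\ge2\cdot16^D$, we can select a family $\mathcal F$ of $N'=\lceil N/2\rceil$ of its cubes, all of side at most $1/16$. Each $F\in\mathcal F$ has a heavy parent, which meets the support of $\mu$ and is therefore contained in $U$.

*Step 2: the available mass.* For each $F$, choose a minimal heavy cube $H(F)$ contained in its parent. Put

$$a_F=c_2\,\tau\,\ell_F^{-\beta/2},\qquad\mu_F=\frac{a_F}{\mu(H(F))}\,\mu|_{H(F)}.$$

Distinct minimal heavy cubes are disjoint. A given one, $H$, is chosen by at most $2^D$ cubes $F$ of each side $2^{j-1}\ell_H$, $j\ge0$. For a small constant $c_2$, it follows that

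$$\sum_{F:\,H(F)=H}a_F\le\tau\ell_H^{-\beta/2}<\mu(H).$$

Hence $\sum_F\mu_F\le\mu$.

*Step 3: the alternative profiles.* Take $\pi_F^\pm$ from Lemma 6 with $m=2$ and $\Lambda=1$. They have a common barycenter $x_F$. Let $b_F$ be the barycenter of $\mu_F$, and let $z_F=2b_F-x_F$. Since $b_F\in[3/8,5/8]^D$ and $|b_F-x_F|_\infty\le2\ell_F\le1/8$, we have $z_F\in U$.

For signs $s\in\{\pm1\}^{\mathcal F}$, define

$$\nu_s=\mu+\sum_{F\in\mathcal F}\Big[\frac{a_F}2\pi_F^{s_F}+\frac{a_F}2\delta_{z_F}-\mu_F\Big].$$

By Step 2, $\nu_s$ is a profile. Each bracket annihilates affine functions, has total variation at most $2a_F$, and is supported within distance $C\ell_F$ of $F$. By Lemma 5, the function $h_s=A(\nu_s-\mu)$ satisfies $\|h_s\|^2\le CN'\tau^2\le C\eta^2$. Moreover,

$$h_s=\bar h+\frac14\sum_Fs_Fa_FAd_F,$$

where $\bar h$ does not depend on $s$.

*Step 4: the data.* Draw $s$ uniformly and let

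$$y_s=A\mu+e_s,\qquad e_s=\frac{\eta}{\sqrt{N'}}\sum_Fs_F\frac{w_F}{\|w_F\|}.$$

The cubes $F$ are disjoint, so $\|e_s\|=\eta$. By Lemma 6,

$$\mathbb E_s\langle h_s,e_s\rangle=\frac{\eta}{4\sqrt{N'}}\sum_Fa_F\|w_F\|\ge c\eta^2 .$$

For $\lambda\in[0,1]$, the profile $(1-\lambda)\mu+\lambda\nu_s$ has residual $\|\lambda h_s-e_s\|$. Taking $\lambda$ to be a small constant gives $\mathbb E_s[(R^\star)^2]\le(1-c_3)\eta^2$ for a constant $c_3\in(0,1)$.

*Step 5: the algorithm.* Suppose that it makes at most $n$ reads. A read depends on at most one sign, which we reveal to the algorithm. Given the revealed signs and the internal randomness, the remaining signs are uniform.

Let $e'$ be the part of $e_s$ carried by the unrevealed signs. It is conditionally symmetric, and $\|e'\|\ge\eta\sqrt{1-n/N'}$. Since $\|g-e'\|+\|g+e'\|\ge2\|e'\|$ for every $g$, we obtain

$$\mathbb E\|\hat y-y_s\|\ge\eta\sqrt{1-n/N'}.$$

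If $n\le c_3N/4$, then

$$\mathbb E\big[\|\hat y-y_s\|-R^\star\big]\ge\eta\Big(\sqrt{1-c_3/2}-\sqrt{1-c_3}\Big)\ge\frac{c_3\eta}{4}.$$

Some choice of $s$ attains at least this average. □

### F. Proof for Theorem 4

*Proof.* Choose the largest dyadic $\ell\le1/4$ such that $U$ contains at least $2n$ dyadic cubes of side $\ell$. Then $\ell\ge cn^{-1/D}$. When the algorithm runs on $y=0$, one of these cubes, $F$, receives no read with probability at least $1/2$. Apply Lemma 6 to $F$.

(a) Let $y^-=A\pi_F^-$ and $y^+=y^-+w_F$. Both have norm at most $C$. Their optimal $k$-layer residuals are $0$ and at most $\|w_F\|/(8\Lambda)$, respectively.

By nonadaptivity, we can couple the two runs so that both miss $F$ with probability at least $1/2$. On that event the outputs coincide, so the two errors sum to at least $\|w_F\|$. Adding (10) for the two inputs gives

$$\tfrac12\|w_F\|\le\tfrac18\|w_F\|+C\delta.$$

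Thus $\delta\ge c_\Lambda\ell^{\beta/2}\ge c_\Lambda n^{-\beta/(2D)}$, which is the claim.

(b) Let $y^-=0$ and $y^+=w_F$. The signed measure $d_F$ has $m+1$ atoms and fits $y^+$ within $\|w_F\|/(8\Lambda)$. With the same internal randomness, the two runs coincide whenever the run on $y^-$ misses $F$, even if the algorithm is adaptive. Adding (10) for the two inputs gives

$$\tfrac12\|w_F\|\le\tfrac18\|w_F\|+\delta\|w_F\|,$$

so $\delta\ge3/8$. □
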